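\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LP}{\hat\phi_{\mathrm{LP}}}
\newcommand{\SDP}{\hat\phi_{\mathrm{SDP}}}
\newcommand{\lo}{\underline{a}}
\newcommand{\hi}{\overline{a}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Nearly Instance-Optimal Branching for Neural Network\\ Robustness Certification in Fixed Input Dimension}
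\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound verifiers for ReLU networks partition the input set and solve a linear programming (LP) or semidefinite programming (SDP) relaxation on each part. Known branching rules are heuristics, or optimize a bound on the effect of a single split. We give a closed-form randomized rule whose whole tree is nearly optimal, network by network, when the input dimension is fixed. The rule samples a neuron in proportion to the score of Anderson, Ma, Li, and Sojoudi, and cuts at a uniformly random level of its preactivation. For one hidden layer, if the SDP attains some bound on a partition with $p$ parts of any shape, then the rule comes within $\epsilon$ of that bound after solving $p\cdot\mathrm{polylog}(1/\epsilon)$ LPs in expectation. The same holds against every LP partition whose parts have few facets, or whose preactivation intervals are padded by a fixed fraction. The width and the weights enter only through a logarithm. For deep networks, the rule matches the best few-facet partition for the worst-case LP bound, with an overhead polynomial in the depth. The usual splits cannot achieve this. On a network with $n+1$ neurons, our rule needs $O(\log^5 n)$ parts, while every combination of neuron splits and coordinate splits needs more than $n$.
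\end{abstract}

\section{Introduction}

Certifying the robustness of a neural network means bounding the maximum of a nonconvex function over a set of uncertain inputs. The LP relaxation \citep{ehlers2017,wong2018} and the SDP relaxation \citep{raghunathan2018} give such bounds efficiently, but often too loosely. The remedy is to partition the input set and relax each part separately. The cost of a certificate is then governed by the number of parts, and hence by the branching rule.

\citet{anderson2025} asked which partition is best. They showed that selecting the best set of neurons to split is NP-hard. For one hidden layer, they then derived rules that minimize an upper bound on the error after one split. They left open the design of worst-case optimal LP branching for deep networks, and the optimal SDP partition of general form. A one-step guarantee also leaves the underlying question unanswered: \emph{is there a simple rule that, on every network, uses about as few parts as the best partition for that network?}

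We answer this question positively, up to polylogarithmic factors, for inputs of fixed dimension. Low dimension is the regime in which input partitioning is used in practice, for example for collision avoidance networks \citep{bunel2020}. Even there, a uniform grid needs $\mathrm{poly}(1/\epsilon)$ parts to guarantee accuracy $\epsilon$, while the best partition may have two.

\subsection{Branch-and-Bound Certification}

Most ReLU verifiers split either an input coordinate or a neuron at zero. The choice is made by a score \citep{bunel2020,depalma2021,wang2021}, by lookahead \citep{davis2026}, or from a spurious counterexample \citep{li2026}. \citet{shi2025} use nonzero branching points for general nonlinearities. \citet{mao2026} compare the partition sizes needed by single-neuron and multi-neuron relaxations. To our knowledge, no branching rule for ReLU networks has been proved competitive with the best partition of each instance.

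Guarantees of this type are known for related problems. \citet{hansen1991} and \citet{bachoc2021} obtain them for certified Lipschitz optimization, where cells of a single shape suffice. \citet{daskalakis2016} determine the competitive ratio of the chord algorithm for convex curves. \citet{mirebeau2012} prove that greedy bisection is asymptotically optimal for smooth, strictly convex functions of two variables. In our setting the best parts can be arbitrarily thin, and their orientations are unknown and vary with position and scale.

Several ingredients of our proof come from earlier work. The score is that of \citet{anderson2025}, and we linearize deep networks with the slopes of \citet{wong2018} and \citet{weng2018}. That a random threshold rarely cuts a small set underlies random tessellations \citep{nagel2005}, random projection trees \citep{dasgupta2008}, and explainable clustering \citep{makarychev2021}. Our subdivision of a simplex is a form of covering by Macbeath regions \citep{barany1988}.

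\subsection{Contributions}

Let $d$ be the input dimension, $K$ the number of hidden layers, and $L$ the logarithm of the inverse relative accuracy, defined in \eqref{eq:L}.
\begin{enumerate}
\item We give a parameter-free branching rule. For $K=1$, it matches the \emph{actual} bound of every $p$-part SDP partition with $O_d(pL^{2d+1})$ LPs in expectation (Theorem~\ref{thm:sdp}). It does the same for LP partitions with boundedly many facets per part, and for LP partitions of any shape with slightly padded intervals (Theorem~\ref{thm:lp}).
\item For any $K$, the rule matches the worst-case LP bound of every partition into $p$ polytopes with boundedly many facets, using $O_d(pK^{3d}L^{2d+1})$ LPs in expectation (Theorem~\ref{thm:lp}).
\item We show that every scheme built from neuron splits and coordinate splits can be exponentially worse than ours, already for $d=2$ and $K=1$ (Proposition~\ref{prop:example}).
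\item For the actual LP or SDP bound at any depth, we find a certificate of nearly optimal size with polynomially many relaxation solves (Theorem~\ref{thm:general}).
\end{enumerate}
All overheads are exponential in $d$, and we have not optimized constants. The results are theoretical, and we report no experiments.

\subsection{Outline}

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:lp} motivates, states, and analyzes the rule, and compares it with LP partitions. Section~\ref{sec:sdp} treats the SDP and general relaxations. Section~\ref{sec:implement} discusses implementation, and Section~\ref{sec:conclusions} concludes.

\subsection{Notations}

Inequalities, absolute values, and $\relu$ act element-wise, and $\odot$ is the element-wise product. The Euclidean unit ball is $\mathbb{B}$. Constants in $O_d(\cdot)$ depend only on $d$. For a vector $e$ indexed by all neurons, $e_i$ is its entry at neuron $i$ and $e^{[k]}$ is its block at layer $k$.

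\section{Problem Statement}
\label{sec:problem}

\subsection{Description of the Network and Uncertainty}

Consider the network
\[
z^{[0]}=x,\qquad t^{[k]}=W^{[k-1]}z^{[k-1]}+b^{[k-1]},\qquad z^{[k]}=\relu(t^{[k]}),\qquad k=1,\dots,K,
\]
and the objective $F(x)=c^\top z^{[K]}(x)$. The input ranges over a full-dimensional convex polytope $\X\subseteq\R^d$. Write $\phi^*(\Pa)=\max_{x\in\Pa}F(x)$. The task is to prove that $\phi^*(\X)$ is at most a prescribed level.

A \emph{partition} is a finite family of nonempty compact sets $\Pa_1,\dots,\Pa_p$ with union $\X$. We allow the parts to overlap and do not require them to come from a tree. Both conventions favor the partitions with which we compete.

The influence of the neurons on the objective is measured by the weights
\[
\mu^{[K]}=|c|,\qquad \mu^{[k]}=|W^{[k]}|^\top\mu^{[k+1]},\qquad \gamma^{[K]}=\relu(c),\qquad \gamma^{[k]}=\mu^{[k]}\quad(1\le k<K).
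\]
Let $\Delta$ be the Euclidean diameter of the smallest axis-parallel box containing $\X$. Let $\Lambda=\Delta\sum_i\mu^{[1]}_i\|w_i\|_2$, where the $w_i^\top$ are the rows of $W^{[0]}$. Then $F$ is $(\Lambda/\Delta)$-Lipschitz. Throughout, $\epsilon\in(0,\Lambda]$ and
\begin{equation}
L=\ln\left(1+\frac{2dK^2\Lambda}{\epsilon}\right),\qquad \Gamma=16d^2(d+1)L\,\big(514\,d^3K^3L^2\big)^d=O_d\big(K^{3d}L^{2d+1}\big).
\label{eq:L}
\end{equation}

\subsection{LP Relaxation of the Network Constraints}

Suppose that $l_i\le t_i(x)\le u_i$ on $\Pa$ for every neuron $i$. The value $\LP(\Pa)$ is the maximum of $c^\top\tilde z^{[K]}$ subject to
\[
\tilde z^{[0]}=x\in\Pa,\qquad \tilde t^{[k]}=W^{[k-1]}\tilde z^{[k-1]}+b^{[k-1]},\qquad (\tilde t_i,\tilde z_i)\in\conv\{(s,\relu(s)):l_i\le s\le u_i\}.
\]
Unless stated otherwise, a competing partition may use the tightest bounds $l,u$. Every feasible point satisfies $0\le\tilde z_i-\relu(\tilde t_i)\le h(l_i,u_i)$, where the height of the triangle is
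\[
h(l,u)=\frac{|l|\,u}{u-l}\quad\text{if }l<0<u,\qquad h(l,u)=0\quad\text{otherwise}.
\]
The height is monotone in the interval. Its derivatives in $|l|$ and $u$ sum to at most one, so
\begin{equation}
h(l-r,u+r)\le h(l,u)+r\qquad\text{for all }r\ge0.
\label{eq:height}
\end{equation}

\subsection{SDP Relaxation of the Network Constraints}

For $K=1$, let $[\underline x,\overline x]$ be a box containing $\Pa$. Following \citet{raghunathan2018} and \citet{anderson2025}, $\SDP(\Pa)$ is the maximum of $c^\top P_z$ over matrices $P\succeq0$, with blocks indexed by $(1,x,z)$, such that
\begin{gather*}
P_1=1,\qquad P_x\in\Pa,\qquad \diag(P_{xx})\le(\underline x+\overline x)\odot P_x-\underline x\odot\overline x,\\
P_z\ge0,\qquad P_z\ge WP_x+b,\qquad \diag(P_{zz})=\diag(WP_{xz})+b\odot P_z.
\end{gather*}
For either relaxation, the \emph{bound} of a partition is the largest value over its parts.

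\section{Partitioned LP Relaxation}
\label{sec:lp}

\subsection{Worst-Case Relaxation Bound}

The weights $\gamma$ are chosen so that errors accumulate only linearly across layers.

\begin{lemma}[Propagation]
\label{lem:prop}
Let $e,\pi\ge0$ satisfy $e^{[1]}=0$ and $e^{[k+1]}\le|W^{[k]}|(e^{[k]}+\pi^{[k]})$ for $1\le k<K$. Then
\[
|c|^\top e^{[K]}\le\sum_{k<K}\gamma^{[k]\top}\pi^{[k]}\qquad\text{and}\qquad\gamma^\top e\le(K-1)\,\gamma^\top\pi.
\]
\end{lemma}
\begin{proof}
We have $\mu^{[k+1]\top}e^{[k+1]}\le\mu^{[k]\top}e^{[k]}+\gamma^{[k]\top}\pi^{[k]}$, and therefore $\mu^{[k]\top}e^{[k]}\le\sum_{k'<k}\gamma^{[k']\top}\pi^{[k']}$. The case $k=K$ is the first claim. Summing over $k=2,\dots,K$ and using $\gamma\le\mu$ gives the second.
\end{proof}

\begin{lemma}[Worst-case relaxation bound]
\label{lem:wc}
Every feasible point of the LP satisfies
\[
c^\top\tilde z^{[K]}\le F(x)+\sum_i\gamma_i\,h(l_i,u_i).
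\]
\end{lemma}
\begin{proof}
Let $e=|\tilde t-t(x)|$ and $\pi_i=h(l_i,u_i)$. Then $|\tilde z_i-z_i(x)|\le e_i+\pi_i$, so Lemma~\ref{lem:prop} applies. Combine its first claim with
\[
c^\top\tilde z^{[K]}\le c^\top\relu(\tilde t^{[K]})+\gamma^{[K]\top}\pi^{[K]}\le F(x)+|c|^\top e^{[K]}+\gamma^{[K]\top}\pi^{[K]}.\qedhere
\]
\end{proof}

We call $\bar\phi(\Pa)=\phi^*(\Pa)+\sum_i\gamma_ih(l_i,u_i)$, computed with the tightest bounds on $\Pa$, the \emph{worst-case LP bound}. For $K=1$ its summands are $\relu(c_i)|l_i|u_i/(u_i-l_i)$. Up to sign, these are the simplified scores of \citet{anderson2025}, who split the neuron with the largest summand at zero.

\subsection{Motivating Partition}

We first show that no choice of scores makes the usual splits competitive. A \emph{standard tree} is a binary tree in which every split is along a hyperplane $t_i(x)=0$ or $x_k=\xi$.

\begin{proposition}[Standard splits are not competitive]
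\label{prop:example}
For every $n\ge2$, there is a network with $K=1$, $n+1$ neurons, $\X=[0,1]^2$, $\Lambda=O(n)$, and $\phi^*(\X)=0$ that has the following properties. A single straight cut gives a partition with LP bound $0$. Every standard tree with at most $n$ leaves has LP bound at least $1/(12n^4)$.
\end{proposition}
\begin{proof}
Let $q(r)=4-r-r^2$ and $r_i=(i-\frac12)/n$. Take $t_0(x)=10n(x_2-x_1)$ with $c_0=-3$. For $i=1,\dots,n$, take $c_i=1/n$ and
\[
t_i(x)=t_0(x)-q(x_1)-(x_1-r_i)^2=t_0(x)+(1+2r_i)x_1-4-r_i^2.
\]
On $\X$ we have $t_0-5\le t_i\le t_0-2$. In particular, $F=0$ on the diagonal.

Cut along $t_0=1$. Where $t_0\le1$, the neurons $1,\dots,n$ are inactive, so the LP value is $0$. Where $t_0\ge1$, we have $l_i\ge-4$, and hence $\tilde z_i\le t_i+4\le t_0+2$. There the objective is at most $-3t_0+t_0+2\le0$.

Now take a standard tree with at most $n-1$ splits. Say that a split \emph{blocks} $i\ge1$ if it is $t_i=0$, or if it is $x_k=\xi$ with $|\xi-r_i|<1/(2n)$. Each split blocks at most one index, so some $i$ is never blocked. The set
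\[
\{x:\ |x_1-r_i|,|x_2-r_i|\le\tfrac1{2n},\ \ t_0(x)\ge0,\ \ t_j(x)\le0\text{ for all }j\notin\{0,i\}\}
\]
lies on one side of every split, and therefore inside one leaf. It contains
\[
x=(r_i,r_i),\qquad x^\pm=x\pm\tfrac1{2n}(1,1),\qquad x'=\Big(r_i,\ r_i+\frac{q(r_i)+n^{-2}}{10n}\Big).
\]
For $x'$, this follows from $t_j(x')=n^{-2}-(r_i-r_j)^2$ for $j\ge1$. We have $-5\le t_i(x^-)\le t_i(x)-\frac1{2n}$ and $t_i(x)<t_i(x')=n^{-2}$. Thus $t_i(x)$ is a convex combination of $t_i(x^-)$ and $t_i(x')$, with weight at least $1/(12n)$ on the latter. At the input $x$, the LP can therefore take $\tilde z_i=1/(12n^3)$ and set all other activations to zero.
\end{proof}

The good cut in this example is parallel to a neuron's hyperplane, but is not at its zero level. This suggests keeping the neurons as a source of directions and freeing the threshold.

\subsection{LP Branching Scheme}

\subsubsection{Proposed Branching Scheme}

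Given a polytope $\C\subseteq\X$, define affine functions $a_i$ layer by layer, starting from $a^{[1]}=t^{[1]}$. Let $[\lo_i,\hi_i]$ be the range of $a_i$ on $\C$. Set $\alpha_i=\hi_i/(\hi_i-\lo_i)$ if $\lo_i<0<\hi_i$, set $\alpha_i=1$ if $\lo_i\ge0$, and set $\alpha_i=0$ otherwise. Then let
\[
a^{[k+1]}(x)=W^{[k]}\big(\alpha^{[k]}\odot a^{[k]}(x)\big)+b^{[k]}.
\]
Write $h_i=h(\lo_i,\hi_i)=\alpha_i(1-\alpha_i)(\hi_i-\lo_i)$. The \emph{score} of neuron $i$ is $\gamma_ih_i$, and the total score is $H(\C)=\sum_i\gamma_ih_i$.

\begin{definition}[Random cut rule]
To branch on $\C$, draw a neuron $i$ with probability $\gamma_ih_i/H(\C)$, and draw $\xi$ uniformly from $(\lo_i,\hi_i)$. The children of $\C$ are $\{x\in\C:a_i(x)\le\xi\}$ and $\{x\in\C:a_i(x)\ge\xi\}$.
\end{definition}

The same computation gives preactivation bounds. The function $\rho_i(s)=\relu(s)-\alpha_is$ is $1$-Lipschitz, and
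\begin{equation}
\rho_i(s)\ge\alpha_i(1-\alpha_i)|s|\ \text{ on }\R,\qquad \rho_i(s)\le h_i\ \text{ on }[\lo_i,\hi_i].
\label{eq:rho}
\end{equation}
The difference $t^{[k+1]}-a^{[k+1]}$ is the image under $W^{[k]}$ of the vector with entries
\begin{equation}
\relu(t_i)-\alpha_ia_i=\big(\relu(t_i)-\relu(a_i)\big)+\rho_i(a_i)=\alpha_i(t_i-a_i)+\rho_i(t_i).
\label{eq:two}
\end{equation}
Let $r^{[1]}=0$ and $r^{[k+1]}=|W^{[k]}|(r^{[k]}+h^{[k]})$. The first equality in \eqref{eq:two} shows that $|t-a|\le r$ on $\C$, so $[\lo_i-r_i,\hi_i+r_i]$ is a valid interval for $t_i$. At each node of the tree, we intersect these intervals with those of the parent and solve the LP. Lemma~\ref{lem:prop} gives $\gamma^\top r\le(K-1)H(\C)$. By \eqref{eq:height} and Lemma~\ref{lem:wc}, every feasible point at the node $\C$ therefore satisfies
\begin{equation}
c^\top\tilde z^{[K]}\le F(x)+K\,H(\mathcal A)\qquad\text{for $\mathcal A=\C$ and for every ancestor $\mathcal A$ of $\C$.}
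\label{eq:node}
\end{equation}

The scheme starts from $\X$ and repeatedly branches on a leaf with the largest LP value. If this leaf has $H=0$, then the bound is exact by \eqref{eq:node}, and the scheme stops. Let $T(\tau)$ be the number of branching steps taken until the bound is at most $\tau$. At that point, $2T(\tau)+1$ LP relaxations have been solved.

\subsubsection{Properties of a Random Cut}

We compare the scheme with other partitions through one quantity. For $x,v\in\R^d$, let $\bar t=\frac12(t(x+v)+t(x-v))$, and define the \emph{midpoint gap}
\[
J(x,v)=\gamma^\top\psi,\qquad \psi=\tfrac12\relu(t(x+v))+\tfrac12\relu(t(x-v))-\relu(\bar t)\ge0.
\]
We will see that a competing part containing $x\pm v$ has value at least $F(x)+J(x,v)$. The part can thus be long only in directions $v$ with a small midpoint gap. The next lemma shows that the rule avoids cutting across these directions, although it does not know them. For $H(\C)>0$, define the seminorm
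\[
\|v\|_\C=\E\,\frac{|\nabla a_i^\top v|}{\hi_i-\lo_i}=\frac1{H(\C)}\sum_i\gamma_i\alpha_i(1-\alpha_i)\,|\nabla a_i^\top v|,
\]
where the expectation is over the sampled neuron.

\begin{lemma}[Cuts respect the midpoint gap]
\label{lem:stable}
Let $H=H(\C)>0$. For all $x\in\C$ and $v\in\R^d$,
\[
\|v\|_\C\le K^2\Big(1+\frac{J(x,v)}{H}\Big).\qquad\text{Moreover,}\qquad \E\,\frac{\|\nabla a_i\|_2}{\hi_i-\lo_i}\le\frac{K\Lambda}{4\Delta H}.
\]
\end{lemma}
The points $x\pm v$ are allowed to lie far outside $\C$.
\begin{proof}
For $y\in\R^d$, let $R(y)=\sum_i\gamma_i\rho_i(a_i(y))$ and $R'(y)=\sum_i\gamma_i\rho_i(t_i(y))$. Applying Lemma~\ref{lem:prop} to each of the two forms in \eqref{eq:two} gives $\gamma^\top|t(y)-a(y)|\le(K-1)\min\{R(y),R'(y)\}$. Since $\rho_i$ is $1$-Lipschitz, it follows that $R\le KR'$ and $R'\le KR$ on all of $\R^d$.

We have $2|\nabla a_i^\top v|\le|a_i(x+v)|+|a_i(x-v)|$. Together with \eqref{eq:rho}, this gives
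\[
H\|v\|_\C\le\frac{R(x+v)+R(x-v)}2\le K\,\frac{R'(x+v)+R'(x-v)}2=K\Big(J(x,v)+\sum_i\gamma_i\rho_i(\bar t_i)\Big).
\]
The equality holds because $\rho_i$ and $\relu$ differ by a linear function. Next, $\bar t^{[1]}=t^{[1]}(x)$ and
\[
\bar t^{[k+1]}-t^{[k+1]}(x)=W^{[k]}\big(\psi^{[k]}+\relu(\bar t^{[k]})-\relu(t^{[k]}(x))\big).
\]
Lemma~\ref{lem:prop} yields $\gamma^\top|\bar t-t(x)|\le(K-1)J(x,v)$. Since $x\in\C$, we also have $R'(x)\le KR(x)\le KH$ by \eqref{eq:rho}. Hence $\sum_i\gamma_i\rho_i(\bar t_i)\le KH+(K-1)J(x,v)$, which proves the first claim.

For the second, let $g_i=\|\nabla a_i\|_2$. Then $g^{[k+1]}\le|W^{[k]}|g^{[k]}$, so $\mu^{[k]\top}g^{[k]}\le\Lambda/\Delta$ in each layer. The expectation equals $H^{-1}\sum_i\gamma_i\alpha_i(1-\alpha_i)g_i$, and $\alpha_i(1-\alpha_i)\le\frac14$.
\end{proof}

We measure progress by the volume of a thickened cell. With $\eta=\epsilon\Delta/(2dK^2\Lambda)$, define
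\[
V(\C)=\ln\frac{\vol(\C+\eta\mathbb B)}{\vol(\eta\mathbb B)}.
\]
Every cell satisfies $0\le V(\C)\le d\ln(1+\Delta/\eta)=dL$.

\begin{lemma}[Progress]
\label{lem:progress}
Suppose that $H(\C)\ge\epsilon/K$. Fix $x\in\C$, and let $\C_x$ be the child containing $x$. Then $\E\,V(\C_x)\le V(\C)-1/(8d)$.
\end{lemma}
\begin{proof}
Condition on the neuron $i$, and let $\nu=\nabla a_i/\|\nabla a_i\|_2$. The cut is $\{y:\nu^\top y=\xi'\}$, where $\xi'$ is uniform on the interval $\nu^\top\C$. This interval has length $w=(\hi_i-\lo_i)/\|\nabla a_i\|_2$.

Let $Y$ be uniform on $\C+\eta\mathbb B$ and independent of $\xi'$. If a section of this body orthogonal to $\nu$ has $(d-1)$-dimensional volume $A$, then the body contains two cones over the section with total volume at least $Aw/d$. The density of $\nu^\top Y$ is therefore at most $d/w$, and so $\E|\nu^\top(Y-x)|\ge w/(4d)$.

Suppose that $\xi'$ lies strictly between $\nu^\top x$ and $\nu^\top Y$, at distance more than $\eta$ from the latter. Then $Y\notin\C_x+\eta\mathbb B$. These values of $\xi'$ form a subinterval of $\nu^\top\C$ of length $\relu(|\nu^\top(Y-x)|-\eta)$. Consequently,
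\[
\E\left[\frac{\vol(\C_x+\eta\mathbb B)}{\vol(\C+\eta\mathbb B)}\ \middle|\ i\right]\le1-\frac1{4d}+\frac\eta w.
\]
By Lemma~\ref{lem:stable}, $\E[\eta/w]\le\eta K^2\Lambda/(4\Delta\epsilon)=1/(8d)$. The claim follows from $\ln s\le s-1$.
\end{proof}

\subsubsection{Size of the Tree}

In what follows, a \emph{simplex} is the convex hull of $d+1$ points, possibly affinely dependent, with diameter at most $\Delta$. It need not be contained in $\X$.

\begin{definition}[Cover]
A simplex $\Q$ \emph{serves} a point $x\in\X\cap\Q$ at level $\tau$ if $F(x)+J(x,v)\le\tau$ whenever $x+v,x-v\in\Q$. A \emph{$\tau$-cover} is a finite family of simplices such that every $x\in\X$ is served by one of them.
\end{definition}

Near the boundary of a simplex, few vectors $v$ satisfy $x\pm v\in\Q$. We therefore subdivide the simplex into pieces that become thinner towards its faces.

\begin{lemma}[Subdivision]
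\label{lem:pieces}
Let $\theta,\beta\in(0,1)$, and let $\Q=\conv\{q_0,\dots,q_d\}$. Then $\Q$ is the union of at most $(d+1)(2+2\theta^{-1}\ln(1/\beta))^d$ convex pieces $\B$. Each piece has an index $k_0$ such that the barycentric coordinates of all $x,y,y'\in\B$ satisfy
\[
\lambda_k(x)\le\lambda_{k_0}(x),\qquad|\lambda_k(y)-\lambda_k(y')|\le\theta\lambda_k(x)+\beta\qquad\text{for all }k\ne k_0.
\]
\end{lemma}
\begin{proof}
Cover $[0,1]$ by $[0,\beta]$ and the intervals $[\beta(1+\theta)^j,\beta(1+\theta)^{j+1}]$, $j\ge0$. Since $\ln(1+\theta)\ge\theta/2$, at most $2+2\theta^{-1}\ln(1/\beta)$ intervals are needed. Specify a piece by the index $k_0$ of a largest coordinate and by one interval for each other coordinate. If $\Q$ is degenerate, we subdivide the standard simplex and take images, and each point of a piece receives the coordinates of a preimage in that piece.
\end{proof}

\begin{theorem}[Competitiveness of random cuts]
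\label{thm:main}
If there is a $\tau$-cover with $N$ simplices, then
\[
\E\,T(\tau+\epsilon)\le N\,\Gamma.
\]
\end{theorem}
\begin{proof}
Subdivide every simplex of the cover by Lemma~\ref{lem:pieces}, with
\[
\theta=\frac1{64d^3K^3L},\qquad\beta=\frac{\epsilon}{8d^3K^2L\Lambda}.
\]
Since $L\ge\max\{1,\ln(2d)\}$, we have $\ln(1/\beta)\le L+\ln(4d^2L)\le4L$. There are thus at most $N(d+1)(514d^3K^3L^2)^d$ pieces.

Consider the possibly infinite tree obtained by branching independently on every node with $H>0$. The scheme explores a subtree of it. Say that a node $\C$ is \emph{charged} to a piece $\B$ of $\Q$ if some $x\in\C\cap\B$ is served by $\Q$ and satisfies
\begin{equation}
F(x)+K\,H(\mathcal A)>\tau+\epsilon\qquad\text{for $\mathcal A=\C$ and for every ancestor $\mathcal A$ of $\C$.}
\label{eq:charged}
\end{equation}
The parent of a node charged to $\B$ is also charged to $\B$. Each of the first $T(\tau+\epsilon)$ steps branches on a node whose LP value exceeds $\tau+\epsilon$. Applying \eqref{eq:node} to an optimal LP solution shows that this node is charged to some piece. It remains to prove that each piece is charged at most $16d^2L$ times in expectation.

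Fix $\B$, and let $\C$ be charged to it with witness $x$. Because $\Q$ serves $x$, \eqref{eq:charged} gives
\[
0\le J(x,v)\le\tau-F(x)<K\,H(\C)-\epsilon\qquad\text{whenever }x\pm v\in\Q.
\]
In particular, $H(\C)>\epsilon/K$. For $k\ne k_0$, let $v_k=q_k-q_{k_0}$. Since $\lambda_k(x)\le\lambda_{k_0}(x)$, both points $x\pm\lambda_k(x)v_k$ lie in $\Q$. The two claims of Lemma~\ref{lem:stable} now give
\[
\|\lambda_k(x)v_k\|_\C\le K^2(1+K)\le2K^3,\qquad\|v_k\|_\C\le\frac{K^2\Lambda}{4\epsilon}.
\]
By Lemma~\ref{lem:pieces}, the range of $a_i$ on $\B$ has length at most $\sum_{k\ne k_0}(\theta\lambda_k(x)+\beta)|\nabla a_i^\top v_k|$. The threshold is uniform, so
\begin{equation}
\Pr(\text{the cut at $\C$ meets $\B$})\le d\Big(2K^3\theta+\frac{K^2\Lambda\beta}{4\epsilon}\Big)=\frac1{16d^2L}.
\label{eq:rare}
\end{equation}

Let $n_s$ be the number of nodes at depth $s$ that are charged to $\B$, and let $S_s$ be the sum of $V$ over these nodes. Condition on the tree down to depth $s$, and fix a witness $x$ for each such node $\C$. If the cut at $\C$ misses the convex set $\B$, then only the child $\C_x$ meets $\B$, and the other child cannot be charged. Otherwise, the other child contributes at most $dL$ to $S_{s+1}$. Lemma~\ref{lem:progress} and \eqref{eq:rare} give
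\[
\E\,S_{s+1}\le\E\,S_s-\Big(\frac1{8d}-\frac{dL}{16d^2L}\Big)\E\,n_s=\E\,S_s-\frac{\E\,n_s}{16d}.
\]
Since $S_0\le dL$ and $S_s\ge0$, we conclude that $\sum_s\E\,n_s\le16d^2L$.
\end{proof}

\subsection{Comparison with the Optimal LP Partition}

We now convert partitions into covers. For $\delta\in(0,1]$, call an LP \emph{$\delta$-padded} if each of its intervals extends the tightest one, at both ends, by $\delta$ times its length.

\begin{theorem}[Near-optimal LP branching]
\label{thm:lp}
Let $\Pa_1,\dots,\Pa_p$ be a partition of $\X$.
\begin{enumerate}
\item[(a)] Let $K=1$, let each part be a polytope defined by at most $m$ inequalities, and let $\tau$ be the LP bound. Then $\E\,T(\tau+\epsilon)\le m^d\,p\,\Gamma$.
\item[(b)] Let $K=1$, let the parts have any shape, and let $\tau$ be the $\delta$-padded LP bound. Then $\E\,T(\tau+\epsilon)\le d!\,\lceil2d/\delta\rceil^d\,p\,\Gamma$.
\item[(c)] Let $K=1$, let the parts be convex, and let $\tau$ be the LP bound. If $\X$ has $m_\X$ facets, then $\E\,T(\tau+\epsilon)=O_d\big((p+m_\X)^{\lceil d/2\rceil}\,\Gamma\big)$. This is linear in $p$ for $d\le2$.
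\item[(d)] Let $K$ be arbitrary, let the parts be as in (a), and let $\tau=\max_j\bar\phi(\Pa_j)$. Then $\E\,T(\tau+\epsilon)\le m^d\,p\,\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we construct a $\tau$-cover and apply Theorem~\ref{thm:main}.

(a) Suppose that $x\in\Pa_j$ and that $t_i(x\pm v)\in[l_i,u_i]$ for all $i$. Let $\tilde z_i$ be the average of $\relu(t_i(x\pm v))$ if $c_i>0$, and let $\tilde z_i=\relu(t_i(x))$ otherwise. This point is feasible, so
\begin{equation}
F(x)+J(x,v)\le\LP(\Pa_j).
\label{eq:lower}
\end{equation}
Hence any simplex inside $\Pa_j$ serves all of its points. The barycentric subdivision of $\Pa_j$ has one simplex for each maximal chain of faces. Each face in a chain is obtained from the previous one by making one more inequality tight, so there are at most $m^d$ simplices.

(b) Let the affine hull of $\Pa_j$ have dimension $d'$, and choose $q_0,\dots,q_{d'}\in\Pa_j$ spanning the largest possible $d'$-dimensional volume. By Cramer's rule, $\Pa_j$ lies in the parallelotope $q_0+\sum_{k\ge1}[-1,1](q_k-q_0)$. Divide each side into $\lceil2d/\delta\rceil$ equal segments, and divide each resulting cell into at most $d!$ simplices. On a cell, any affine function varies by at most $\delta$ times its range on $\Pa_j$. If the cell meets $\Pa_j$, then all preactivations on it lie in the padded intervals. Thus \eqref{eq:lower} applies to every $x\in\Pa_j$ in the cell.

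(c) Write $F=g_+-g_-$, where the functions $g_\pm=\sum_i\relu(\pm c_i)\relu(t_i)$ are convex. Replacing each $\relu(t_i)$ in $g_+$ by its chord over $[l_i,u_i]$ gives an affine function $\chi_j$ with $g_+\le\chi_j\le g_-+\tau$ on $\Pa_j$. Separate the graph of $\chi_j$ over $\Pa_j$ from the open epigraph of $g_-+\tau$. This gives an affine $A_j$ with $\chi_j\le A_j$ on $\Pa_j$ and $A_j\le g_-+\tau$ on $\R^d$. So $A=\max_jA_j$ satisfies $g_+\le A\le g_-+\tau$ on $\X$.

We use the following consequence of the upper bound theorem: a polytope in $\R^D$ with $M$ facets has a triangulation with $O_D(M^{\lfloor D/2\rfloor})$ simplices \citep{clarkson1988,matousek2002}. Apply it to the epigraph of $A$ over $\X$, truncated from above, which has at most $p+m_\X+1$ facets. Projecting the lower boundary covers $\X$ by $O_d((p+m_\X)^{\lceil d/2\rceil})$ simplices on which $A$ is affine. If $x\pm v$ lie in one of them, then
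\[
F(x)+J(x,v)=\tfrac12\big(g_+(x+v)+g_+(x-v)\big)-g_-(x)\le A(x)-g_-(x)\le\tau.
\]

(d) If $x\pm v\in\Pa_j$, then $\psi_i\le h(l_i,u_i)$ for every neuron, so $F(x)+J(x,v)\le\bar\phi(\Pa_j)$. Triangulate as in (a).
\end{proof}

In particular, if a partition as in (a), (b), or (d) certifies robustness with margin $\epsilon$, then so does the scheme, without the margin and with the stated overhead. For the network of Proposition~\ref{prop:example}, part (a) shows that the scheme proves $\phi^*(\X)\le1/(24n^4)$ in $O(\log^5n)$ expected steps. Every standard tree needs more than $n$ leaves to do so.

\section{Partitioned SDP Relaxation}
\label{sec:sdp}

\subsection{Comparison with the Optimal SDP Partition}

The SDP couples different neurons, and on a single part it can be much tighter than the LP. Nevertheless, it also pays the midpoint gap.

\begin{lemma}[Rank-2 feasible points]
\label{lem:sdp}
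Let $K=1$. If $x\in\Pa$ and $x\pm v\in[\underline x,\overline x]$, then $F(x)+J(x,v)\le\SDP(\Pa)$.
\end{lemma}
\begin{proof}
Let $z^\pm_i=\relu(t_i(x\pm v))$ if $c_i>0$, and let $z^\pm_i=\relu(t_i(x))$ otherwise. Set $\zeta_\pm=(1,x\pm v,z^\pm)$ and $P=\frac12(\zeta_+\zeta_+^\top+\zeta_-\zeta_-^\top)$. Then $P\succeq0$, $P_1=1$, and $P_x=x$. Each rank-1 term satisfies the box constraint and the constraints of the neurons with $c_i>0$.

For any other neuron, $z_i^+=z_i^-=z_i$ and $t_i$ is affine. Its constraints on $P$ therefore read $z_i\ge0$, $z_i\ge t_i(x)$, and $z_i^2=z_it_i(x)$, all of which hold. Finally, $c^\top P_z=F(x)+J(x,v)$.
\end{proof}

\begin{theorem}[Matching every SDP partition]
\label{thm:sdp}
Let $K=1$, and let $\tau$ be the SDP bound of a partition with $p$ parts of any shape. Then $\E\,T(\tau+\epsilon)\le d!\,p\,\Gamma$.
\end{theorem}
\begin{proof}
The smallest box containing $\Pa_j$ has diameter at most $\Delta$ and is a union of $d!$ simplices. By Lemma~\ref{lem:sdp}, each of them serves every point of $\Pa_j$ that it contains. Apply Theorem~\ref{thm:main}.
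\end{proof}

Thus, for one hidden layer and fixed $d$, even the optimal general-form SDP partition saves at most a polylogarithmic factor over the LP with random cuts.

\begin{remark}
The SDP does not rescue standard trees. In Proposition~\ref{prop:example}, any box around the distinguished leaf contains $x^\pm$, and hence contains $x\pm v$ for $v=(0,\frac1{2n})$. Since $t_i(x+v)=5-q(r_i)\ge1$, Lemma~\ref{lem:sdp} shows that the SDP bound is at least $1/(2n)$.
\end{remark}

\subsection{Deep Networks and General Relaxations}

For $K\ge2$, the actual LP and SDP values can be much smaller than $\bar\phi$. We can still match the size of their best partitions, at the price of a search. Call a bounding method $\hat\phi$ \emph{monotone} if $\phi^*(\Pa)\le\hat\phi(\Pa)\le\hat\phi(\Pa')$ for all polytopes $\Pa\subseteq\Pa'\subseteq\X$. With the tightest bounds, the LP and the multi-layer SDP of \citet{raghunathan2018} are monotone.

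\begin{theorem}[Near-optimal certificates for any relaxation]
\label{thm:general}
Let $\hat\phi$ be monotone. Suppose that $\X$ is the union of $N$ full-dimensional simplices with disjoint interiors, each satisfying $\hat\phi\le\tau$. Given $\tau$ and $\epsilon$, a randomized algorithm finds polytopes with at most $2d+2$ facets and with $\hat\phi\le\tau$ that leave less than a fraction $(\epsilon/\Lambda)^d$ of $\X$ uncovered. Such a family proves that $\phi^*(\X)\le\tau+\epsilon$. In expectation, the family has $O_d(NL^{d+1})$ members and the algorithm evaluates $\hat\phi$ at most $O_d((NL^{d+1})^{d+3})$ times.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Implementing the Branching Scheme}
\label{sec:implement}

The scheme maintains a list of leaves, initially $\{\X\}$, and repeats three steps.
\begin{enumerate}
\item Select a leaf with the largest LP value. Stop if this value is at most the required level, or if the leaf has total score zero.
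\item Sample a neuron in proportion to its score, sample a threshold uniformly from its linearized range, and replace the leaf by its two children.
\item For each child, compute $a$, $h$, and $r$, intersect the resulting intervals with those of the parent, and solve the LP.
\end{enumerate}
Apart from the relaxation itself, a node costs one forward pass on affine functions and two linear programs in $d$ variables per neuron. The choice of cuts does not depend on $\tau$, $\epsilon$, or the competing partition, so one scheme meets all of the guarantees of Theorems~\ref{thm:lp} and~\ref{thm:sdp}. The analysis uses the bounding method only through \eqref{eq:node}. It remains valid with tighter intervals, with multi-neuron cuts, or with an SDP that includes the triangle constraints \citep{batten2021}.

\section{Conclusions}
\label{sec:conclusions}

Two changes turn the one-step rule of \citet{anderson2025} into a rule with a guarantee for the whole tree: sample from the scores instead of maximizing them, and cut at a random level instead of at zero. In fixed input dimension, the resulting scheme is within a polylogarithmic factor of the best SDP partition, and of the best few-facet LP partition, of every network with one hidden layer. It extends to all depths for the worst-case LP bound.

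Two questions remain open. For $d\ge3$, our bound against LP partitions that have both exactly tight intervals and many facets per part is polynomial in $p$, and we do not know whether some rule makes it linear. For deep networks, we do not know whether the actual LP or SDP bound can be matched with a nearly linear number of solves.

\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
Let $\omega=(\epsilon/\Lambda)^d$. For points $y_0,\dots,y_d$, define
\[
\mathcal S(y_0,\dots,y_d)=\Big\{\sum_j\sigma_jy_j:\ \sum_j\sigma_j=1,\ |\sigma_j|\le1\text{ for all }j\Big\}.
\]
This polytope has at most $2d+2$ facets when the points are affinely independent.

\medskip\noindent\textbf{Step 1: The algorithm.} We use greedy set cover with sampled candidates. Let $\U\subseteq\X$ be the uncovered set. In round $s=1,2,\dots$, draw $s^{d+2}$ tuples of $d+1$ independent uniform points of $\U$, and form the corresponding sets $\mathcal S$. Among those that lie in $\X$ and satisfy $\hat\phi\le\tau$, if any, keep one that covers the most of $\U$. Stop when $\vol\U<\omega\vol\X$.

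For every $x\in\X$, the set $x+(\epsilon/\Lambda)(\X-x)$ lies in $\X$ and has volume $\omega\vol\X$. At termination it therefore contains a covered point. That point is within distance $\epsilon\Delta/\Lambda$ of $x$, so $F(x)\le\tau+\epsilon$.

\medskip\noindent\textbf{Step 2: Good candidates.} Subdivide the $N$ simplices as in Lemma~\ref{lem:pieces}, with $\theta=1/(d(d+1))$ and $\beta=\omega\theta/2$. Call a piece \emph{inner} if none of its intervals is $[0,\beta]$. There are $M=O_d(NL^d)$ inner pieces. A given barycentric coordinate is at most $\beta$ on a fraction $1-(1-\beta)^d\le d\beta$ of a simplex. The inner pieces thus miss at most a fraction $d(d+1)\beta=\omega/2$ of $\X$.

Suppose that $y_0,\dots,y_d$ lie in one inner piece of a simplex $\Q$, and let $y\in\mathcal S(y_0,\dots,y_d)$. Writing $y=y_0+\sum_{j\ge1}\sigma_j(y_j-y_0)$ gives $|\lambda_k(y)-\lambda_k(y_0)|\le d\theta\lambda_k(y_0)$ for $k\ne k_0$. Summing over $k$ gives $|\lambda_{k_0}(y)-\lambda_{k_0}(y_0)|\le1/(d+1)\le\lambda_{k_0}(y_0)$. Hence $\mathcal S\subseteq\Q$, and $\hat\phi(\mathcal S)\le\tau$ by monotonicity.

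\medskip\noindent\textbf{Step 3: Progress.} Before termination, some inner piece $\B$ contains at least a fraction $1/(2M)$ of $\U$. Any $d+2$ points have an affine dependence. Dividing it by a coefficient of largest magnitude shows that one of the points lies in the set $\mathcal S$ of the others. By exchangeability, a tuple conditioned to lie in $\B$ covers at least a fraction $1/(d+2)$ of $\U\cap\B$ in expectation. It therefore covers at least a fraction $1/(2d+4)$ with probability at least $1/(2d+4)$.

Let $s_0=(2d+4)M$. With probability at least $(2M)^{-(d+1)}/(2d+4)\ge s_0^{-(d+2)}$, a tuple gives an admissible set covering at least a fraction $1/(2s_0)$ of $\U$. Each round $s\ge s_0$ thus removes such a fraction with conditional probability at least $1/2$. After $\lfloor2s_0\ln(1/\omega)\rfloor+1=O_d(ML)$ such rounds, the algorithm has stopped. The number $Z$ of rounds is stochastically dominated by $s_0$ plus a sum of that many geometric variables of mean two. Hence $\E Z=O_d(ML)$ and $\E Z^{d+3}=O_d((ML)^{d+3})$. The algorithm keeps at most $Z$ polytopes and makes at most $Z^{d+3}$ evaluations.
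\end{proof}

\end{document}
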